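# A Short Proof of Log-linear Convergence and of the Optimal Rate for the (1+1)-ES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jebalia, Auger and Liardet proved that the scale-invariant (1+1)-ES converges log-linearly on spherical functions, almost surely, and that a suitable step-size constant achieves the best rate available to any (1+1)-ES. A shorter proof is given. It rests on one inequality, obtained by comparing two distances: in dimension $d$, whatever the step-size, a mutation multiplies the distance to the optimum by less than $r$ with probability at most $r^d$. The proof needs no spherical coordinates, characteristic functions or second moments, and it treats all dimensions at once.

## 1 Introduction

Evolution Strategies (ESs) minimize a function on $\mathbb R^d$ by random mutation and selection. The (1+1)-ES [1] adds a Gaussian vector to its current point and keeps the better of the two points. Its speed is usually measured on the spherical functions

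$$f(x)=g(\|x\|^2),\qquad g:[0,\infty)\to\mathbb R\ \text{ strictly increasing}. \tag{1}$$

The reference step-size rule is the *scale-invariant* one, which takes a constant $\sigma$ times the distance to the optimum.

Bienvenüe and François [2] analyzed this rule for non-elitist strategies through the increments of the log-distance. For the (1+1)-ES, Jebalia, Auger and Liardet [3, Theorem 4] proved that the log-distance decreases almost surely at an explicit rate $F(\sigma)>0$, and that some constant $\sigma_F$ gives the optimal rate. Their proof has a probabilistic part, based on a law of large numbers for orthogonal variables, and an analytic part, which shows that $F$ is finite and attains its maximum.

The probabilistic part has a known shortcut, which we adopt: the increments are independent and identically distributed (i.i.d.). This is remarked in [3] before its Theorem 2 and is, as we recall, the route taken in [4, 5]. The analytic part requires an estimate that is uniform in $\sigma$. In [3] it comes from integrating over the angle between the mutation and the direction of the optimum, and the hit-and-run bounds of [6, 7] control the same angular quantity. Our contribution is to replace this analysis by an elementary inequality, Lemma 1 below.

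Section 2 describes the model and proves the inequality. Section 3 recovers the lower bound of [3] for arbitrary step-sizes. Section 4 proves the main theorem, using Section 2 only. Section 5 compares the argument with the earlier ones.

## 2 Model and one-step estimates

Fix $d\ge1$ and a measurable function $f:\mathbb R^d\to\mathbb R$. Let $\mathcal N,\mathcal N_0,\mathcal N_1,\dots$ be independent standard normal vectors in $\mathbb R^d$. From a random starting point $X_0$ and random step-sizes $\sigma_n>0$, the (1+1)-ES builds the offspring $\tilde X_n$ and the next parent $X_{n+1}$ by

$$\tilde X_n=X_n+\sigma_n\mathcal N_n,\qquad X_{n+1}=\begin{cases}\tilde X_n&\text{if } f(\tilde X_n)\le f(X_n),\\ X_n&\text{otherwise.}\end{cases} \tag{2}$$

Each $\mathcal N_n$ is assumed independent of the pair $(X_n,\sigma_n)$.

Progress is measured towards a point $x^*$ such that $X_0\ne x^*$ almost surely (a.s.). Given $(X_n,\sigma_n)$, the offspring has a density, so by induction $X_n\neq x^*$ a.s. for all $n$.

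### Notation and preliminary lemmas

Write $\ln^- u=\max\{0,-\ln u\}$, with $\ln^-0=+\infty$. The normalized step-size and the gain of the $n$-th offspring are

$$s_n=\frac{\sigma_n}{\|X_n-x^*\|},\qquad G_n=\ln^-\frac{\|\tilde X_n-x^*\|}{\|X_n-x^*\|}.$$

Fix a unit vector $e_1$. For $\sigma>0$ put

$$D_\sigma=\ln^-\|e_1+\sigma\mathcal N\|,\qquad F(\sigma)=E(D_\sigma), \tag{3}$$

and let $\mu_\sigma$ be the law of $D_\sigma$.

**Lemma 1.** *For all $\sigma>0$ and $0<r\le1$,*

$$P(\|e_1+\sigma\mathcal N\|<r)\le r^d.$$

*Equivalently, $P(D_\sigma>t)\le e^{-dt}$ for all $t\ge0$.*

*Proof.* For $y$ in the open unit ball $B$, expanding the squares gives

$$\|ry-e_1\|^2-\|y-re_1\|^2=(1-r^2)(1-\|y\|^2)\ge0. \tag{4}$$

The density $\varphi$ of $\sigma\mathcal N$ is a decreasing function of the norm and has total mass one. Hence

$$P(e_1+\sigma\mathcal N\in rB)=r^d\int_B\varphi(ry-e_1)\,dy\le r^d\int_B\varphi(y-re_1)\,dy\le r^d.\qquad\square$$

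**Corollary 1.** *One has $0<F(\sigma)\le1/d$ for all $\sigma>0$. The supremum $\tau=\sup_{\sigma>0}F(\sigma)$ is attained, and there is a smallest maximizer $\sigma_F\in(0,\infty)$.*

*Proof.* Since $e_1+\sigma\mathcal N\in B$ with positive probability, $F(\sigma)>0$. For $T\ge0$ let $F_T(\sigma)=E(\min\{D_\sigma,T\})$. By Lemma 1,

$$0\le F(\sigma)-F_T(\sigma)=\int_T^\infty P(D_\sigma>t)\,dt\le\frac{e^{-dT}}{d}.$$

Thus $F\le1/d$ (take $T=0$), and $F_T\to F$ uniformly as $T\to\infty$.

The map $x\mapsto\min\{\ln^-\|x\|,T\}$ is bounded, continuous, and zero for $\|x\|\ge1$. By bounded convergence, $F_T$ is continuous and tends to $0$ both as $\sigma\to0$ and as $\sigma\to\infty$ (for the latter, use $\mathcal N\ne0$ a.s.). The uniform limit $F$ inherits these properties. As $F$ is positive, its maximizers form a nonempty compact subset of $(0,\infty)$. $\square$

The second lemma is the usual consequence of isotropy.

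**Lemma 2.** *Let $\mathcal F$ be a $\sigma$-algebra, independent of $\mathcal N_n$, for which $X_n$ and $\sigma_n$ are measurable. Then the conditional law of $G_n$ given $\mathcal F$ is $\mu_{s_n}$.*

*Proof.* We have $G_n=\ln^-\|u+s_n\mathcal N_n\|$ with $u=(X_n-x^*)/\|X_n-x^*\|$. Given $\mathcal F$, the unit vector $u$ and the number $s_n$ are fixed, and $\mathcal N_n$ is standard normal. An orthogonal map sending $u$ to $e_1$ preserves both the norm and the standard normal law. $\square$

## 3 Lower bound for arbitrary step-sizes

The following result, which is Theorem 1 of [3], says that no objective function and no step-size rule yield an expected log-progress above $\tau$.

**Theorem 1.** *Let $(X_n)$ satisfy (2). Assume that $\ln\|X_0-x^*\|$ and all the variables $\ln(1+s_n)$ are integrable. Then every $\ln\|X_n-x^*\|$ is integrable, and*

$$E(\ln\|X_{n+1}-x^*\|)\ge E(\ln\|X_n-x^*\|)-\tau. \tag{5}$$

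*Consequently, $\frac1nE\big(\ln(\|X_n-x^*\|/\|X_0-x^*\|)\big)\ge-\tau$ for all $n\ge1$.*

*Proof.* Whether $X_{n+1}$ equals $X_n$ or $\tilde X_n$,

$$-G_n\le\ln\frac{\|X_{n+1}-x^*\|}{\|X_n-x^*\|}\le\ln(1+s_n\|\mathcal N_n\|)\le\ln(1+s_n)+\ln(1+\|\mathcal N_n\|). \tag{6}$$

The last expression is integrable, and Lemma 2 gives $E(G_n)=E(F(s_n))\le\tau$. Each increment of the log-distance is therefore integrable with mean at least $-\tau$. Summing the increments gives the remaining assertions. $\square$

The hypothesis in [3] is $E(\ln(1+rs_n))=O(e^{c_nr})$. It makes this expectation finite for some $r\ge1$, hence for $r=1$, so it implies ours.

*Remark 1.* The bound also holds almost surely if each $\mathcal N_n$ is independent of the whole past $\big((X_k,\sigma_k)_{k\le n},(\mathcal N_k)_{k<n}\big)$. By Lemmas 1 and 2, the variables $\xi_n=G_n-F(s_n)$ are then martingale differences with $E(\xi_n^2)\le\int_0^\infty2te^{-dt}dt=2/d^2$. The martingale $\sum_{k<n}\xi_k/(k+1)$ is bounded in $L^2$, so it converges a.s., and Kronecker's lemma gives $\frac1n\sum_{k<n}\xi_k\to0$. By (6),

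$$\liminf_n\frac1n\ln\frac{\|X_n-x^*\|}{\|X_0-x^*\|}\ge-\tau\quad\text{a.s.}$$

This use of martingales follows Morinaga et al. [8, Theorem 2], who obtain the bound $-1/d$ for success-based step-sizes and $d>3$. The remark is not needed below.

## 4 The scale-invariant algorithm on spherical functions

Now take $f$ of the form (1), $x^*=0$ and $\sigma_n=\sigma\|X_n\|$, where $\sigma>0$ is fixed. The only hypothesis is:

> **(H)** $X_0$ is independent of the sequence $(\mathcal N_n)_{n\ge0}$, and $X_0\ne0$ a.s.

It is weaker than the hypothesis (HSI) of [3], which asks that $\ln\|X_0\|$ be integrable. Under (H), the induction of Section 2 gives $X_n\ne0$, and hence $\sigma_n>0$, almost surely at every step. We can now prove the main theorem of [3].

**Theorem 2.** *Under* (H), *for every $d\ge1$ and every $\sigma>0$, the scale-invariant (1+1)-ES on a spherical function satisfies*

$$\lim_{n\to\infty}\frac1n\ln\frac{\|X_n\|}{\|X_0\|}=-F(\sigma)\in[-1/d,\,0)\qquad\text{a.s.} \tag{7}$$

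*The best of these rates is $-\tau$. It is attained at $\sigma=\sigma_F=\min F^{-1}(\max F)$.*

*Proof.* Selection keeps the point of smaller norm, so

$$\|X_{n+1}\|=\min\{\|X_n\|,\|\tilde X_n\|\}=e^{-G_n}\|X_n\|. \tag{8}$$

Let $\mathcal F_n$ be generated by $X_0,\mathcal N_0,\dots,\mathcal N_{n-1}$. Since $s_n=\sigma$, Lemma 2 shows that the conditional law of $G_n$ given $\mathcal F_n$ is the nonrandom law $\mu_\sigma$. The variables $G_0,\dots,G_{n-1}$ are $\mathcal F_n$-measurable, so the $G_n$ are i.i.d. They are nonnegative with mean $F(\sigma)$, which lies in $(0,1/d]$ by Corollary 1. By (8) and the strong law of large numbers for integrable i.i.d. variables,

$$\frac1n\ln\frac{\|X_n\|}{\|X_0\|}=-\frac1n\sum_{k=0}^{n-1}G_k\longrightarrow-F(\sigma)\quad\text{a.s.}$$

The assertion about the best rate is Corollary 1. $\square$

For $\sigma=\sigma_F$, each increment of $\ln\|X_n\|$ has mean exactly $-\tau$, which is the bound of Theorem 1. This rate is therefore optimal among all the step-size rules and objective functions of Section 3.

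*Remark 2.* The law $\mu_\sigma$ has finite variance by Lemma 1. The variance is positive because $\mu_\sigma$ charges both $\{0\}$ and $(0,\infty)$. The central limit theorem for $\ln\|X_n\|$ in [3, Theorem 2] is thus the classical one, applied to $(G_n)$.

## 5 Discussion and conclusion

The complete proof of Theorem 2 consists of Lemmas 1 and 2, Corollary 1 and the argument around (8). The only limit theorems it uses are bounded convergence and the ordinary strong law.

The shortest earlier proof known to us combines the i.i.d. argument with Lemma 1 of [3]. That lemma bounds the gain for each fixed mutation: $D_\sigma\le-\ln\sin\theta$ for all $\sigma$, where $\theta$ is the angle between $\mathcal N$ and $-e_1$. This majorant is the gain of an exact line search, as in [6, 7]. To integrate it, [3] reduces the domain by symmetry, passes to spherical coordinates and normalizes with Wallis integrals. Dimension one has to be treated separately. Indeed, no integrable majorant exists there, since $\sup_\sigma D_\sigma=+\infty$ with probability $1/2$. Bounding the Gaussian density by its maximum is not a substitute: it shows that each $F(\sigma)$ is finite, but the bound blows up as $\sigma\to0$ and gives no optimal step-size.

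Our Lemma 1 bounds the *law* of the gain instead, by an exponential law that does not depend on $\sigma$. This removes both the angular integration and the case distinction. One estimate gives the finiteness of $F$, its continuity, its limits at both ends and all moments of the gain. It also gives $\tau\le1/d$, which Akimoto, Auger and Glasmachers obtained for $d\ge2$ through hit-and-run [7, Lemma 4].

The identity (4) is classical and underlies the Möbius self-maps of the ball [9]. The quantity $r^d$ is the probability that a uniform point of $B$ falls in $rB$. Lemma 1 therefore says that, on a spherical function, the gain of a Gaussian step is stochastically dominated by that of pure adaptive search [10], which samples uniformly among the improving points. We know of no earlier use of (4) for this comparison.

Finally, the proof of Theorem 2 uses normality only through the fact that the mutation density is a nonincreasing function of the norm. Any such density is positive near the origin, which suffices for $F>0$. With $F$ defined by (3), the theorem thus holds for all these mutation laws, including the uniform law on a ball and the isotropic Cauchy law.

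## References

1. I. Rechenberg, "Evolutionsstrategie: Optimierung technischer Systeme nach Prinzipien der biologischen Evolution", Frommann-Holzboog, Stuttgart (1973).
2. A. Bienvenüe, O. François, "Global convergence for evolution strategies in spherical problems: some simple proofs and difficulties", Theoretical Computer Science **306** (2003) 269–289.
3. M. Jebalia, A. Auger, P. Liardet, "Log-linear convergence and optimal bounds for the (1+1)-ES", Proceedings of Evolution Artificielle 2007, Springer (2008) 207–218.
4. A. Auger, N. Hansen, "Theory of evolution strategies: a new perspective", in Theory of Randomized Search Heuristics, World Scientific (2011).
5. A. Auger, D. Brockhoff, N. Hansen, "Analyzing the impact of mirrored sampling and sequential selection in elitist evolution strategies", Proceedings of FOGA 2011, 127–138.
6. J. Jägersküpper, "Lower bounds for hit-and-run direct search", Proceedings of SAGA 2007, LNCS 4665, 118–129.
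7. Y. Akimoto, A. Auger, T. Glasmachers, "Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule", Proceedings of GECCO 2018, 801–808; corrected version arXiv:1802.03209.
8. D. Morinaga, K. Fukuchi, J. Sakuma, Y. Akimoto, "Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions", arXiv:2209.12467.
9. L. V. Ahlfors, "Möbius Transformations in Several Dimensions", University of Minnesota (1981).
10. Z. B. Zabinsky, R. L. Smith, "Pure adaptive search in global optimization", Mathematical Programming **53** (1992) 323–338.
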